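\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\gls}{\mathrm{GLS}}
\newcommand{\poi}{\mathrm{Poi}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How far generalized least squares can overcome the critical threshold in respondent-driven sampling with exponential referral delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Markov model for respondent-driven sampling, the sample average of $n$ participants loses its $O(n^{-1})$ variance beyond a critical threshold. Roch and Rohe showed that, on a complete binary referral tree, generalized least squares (GLS) recovers this rate for each fixed network. We determine how far such a guarantee can be made uniform over networks when coupons are redeemed after independent exponential delays. Suppose that the numbers of referrals are i.i.d., with mean $m>1$ and finite variance, that the outcome is bounded, and that the nontrivial eigenvalues of the network are at most $\rho$ in absolute value. There is a sharp threshold at
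\[
\rho_*=\exp\Big(-\frac1\pi\int_{1/m}^1\frac{\arcsin u}{u}\,du\Big),
\]
strictly above the threshold $(m+1)/(2m)$ of the sample average. For $\rho<\rho_*$, weights computed from $\rho$ and the referral tree give variance $O(n^{-1})$ on all such networks at once. For $\rho>\rho_*$, the worst-case variance of GLS is $n^{-\alpha+o(1)}$ with an explicit $\alpha<1$, and $O(\log n)$ blocks suffice to produce it. No estimator that lacks additional covariates has a better worst-case exponent, even if it is nonlinear and is given the true covariance. All rates hold in probability over the referral tree, conditioned on survival.
\end{abstract}

\section{Introduction}

In respondent-driven sampling (RDS), members of a hidden population recruit one another by passing on coupons \cite{Hec97}. The usual model is a Markov chain on the social network, indexed by the tree of referrals \cite{GS09,Roh19}. When the tree grows quickly relative to the mixing of the chain, the variance of the sample average decays more slowly than $n^{-1}$. The point at which this begins is called the critical threshold \cite{Roh19}.

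Roch and Rohe \cite{RR18} proved that the generalized least squares (GLS) estimator has variance $O(n^{-1})$ on a complete binary tree, on either side of this threshold. They expected the same for other trees. Their proof cancels the eigenvalues of the network with a Vandermonde system, so the constant depends on the number of eigenvalues and on their positions. Social networks have many eigenvalues, and the population is larger than the sample. It is therefore important to know whether the constant can be bounded using only the strength of the worst bottleneck.

This paper answers the question for recruitment in continuous time, where each coupon is redeemed after an exponential delay. Timing models of this kind appear in \cite{BRF13,Cra16,RTLL15}. A uniform $O(n^{-1})$ bound holds in a window beyond the critical threshold. The window ends at an explicit second threshold, past which every estimator without additional covariates loses a power of $n$. We find that power.

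Later guarantees for RDS assume a block structure. Yan, Hanlon, Roch and Rohe \cite{YHRR20} prove a central limit theorem for GLS with two blocks on a regular tree. Zhang, Rohe and Roch \cite{ZRR18} obtain error $O(\sqrt{\log n/n})$ in a dense blockmodel whose labels are observed. The closest phase transition for GLS is due to An\'e, Ho and Roch \cite{AHR17}. They study a single Ornstein--Uhlenbeck process observed at the leaves of a tree; on a Yule tree, GLS and the sample average then have the same threshold. In RDS the internal nodes are also observed, and here the two thresholds separate.

\paragraph{A simple motivating example}
Give every participant two coupons, and at each step redeem an outstanding coupon chosen uniformly at random. This is the binary tree of \cite{RR18}, except that the waves do not wait for each other. The sample proportion loses the rate $n^{-1}$ at eigenvalue $0.75$. If all nontrivial eigenvalues are at most $0.83$ in absolute value, then a single choice of weights retains that rate on every network. If the bound is relaxed to $0.84$, then no choice does, even when the weights are tailored to the true covariance. Table~\ref{tab} gives other referral rates.

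\begin{table}[h]
\centering
\caption{The two thresholds under exponential delays.}\label{tab}
\begin{tabular}{lccccc}
\toprule
mean number of referrals $m$ & 1.5 & 2 & 3 & 5 & $\to\infty$\\
\midrule
sample average, $(m+1)/(2m)$ & .833 & .750 & .667 & .600 & $1/2$\\
best possible, $\rho_*$ & .880 & .831 & .787 & .754 & $1/\sqrt2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The network $G$ is finite, connected and undirected, with edge weights $w_{ij}\ge0$; loops are allowed. Put $\deg(i)=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/\deg(i)$. Let $\pi$ be the stationary distribution of $P$. We call the eigenvalues $\lambda_\ell\ne1$ of $P$ nontrivial.

Given a tree $\T$ with root $0$, the $(\T,P)$-walk draws $X_0$ from $\pi$ and makes an independent $P$-transition along each edge. We observe $Y_\tau=y(X_\tau)$ and wish to estimate $\mu=\sum_i\pi_iy(i)$. Write $d$ for distance in $\T$. Wave $h$ consists of the nodes at distance $h$ from the root. By \cite{Roh19}, the covariance matrix of the $Y_\tau$ is
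\begin{equation}\label{eq:cov}
\Sigma=\sum_{\ell:\,\lambda_\ell\ne1}\beta_\ell^2\,\Sigma_{\lambda_\ell},
\qquad (\Sigma_\lambda)_{\sigma\tau}=\lambda^{d(\sigma,\tau)},
\qquad \sum_{\ell:\,\lambda_\ell\ne1}\beta_\ell^2=\var_\pi(y),
\end{equation}
where the $\beta_\ell$ are the coefficients of $y$ in an orthonormal eigenbasis and $0^0=1$. The GLS estimator $\hat\mu_\gls=g^TY$ minimizes $g^T\Sigma g$ subject to $g^T\1=1$.

\paragraph{The referral tree}
The seed enters at time $0$. On entering, each participant hands out a number of coupons that will eventually be redeemed. These numbers are independent copies of a variable $\xi$ with $\E\xi=m>1$ and $\E\xi^2<\infty$. Throughout,
\[
a=1/m,\qquad r=1-a.
\]
The delays until redemption are i.i.d.\ exponential, and we choose the unit of time so that their rate is $a$. Let $\T(t)$ be the tree at time $t$, and let $\T_n$ be the tree of the first $n$ participants. The walk is run conditionally on the tree, and all variances and mean squared errors are conditional on it. Statements about $\T_n$ that hold in probability refer to its law given that recruitment never dies out.

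Classified by their holders, the outstanding coupons form a multitype branching process with mean generator $P-aI$. The classical threshold for such a process is reached when a second eigenvalue $\lambda-a$ equals half of the leading eigenvalue $r$ \cite{Ath69,Jan04}. So the critical threshold for the sample average on these trees is $\lambda=(m+1)/(2m)$. We use this fact only for comparison.

\paragraph{Three worst-case risks}
Let $\mathcal N_\rho$ be the class of pairs $(G,y)$, of any size, such that $y$ takes values in $[0,1]$ and all nontrivial eigenvalues lie in $[-\rho,\rho]$. An \emph{estimator} may use the tree, the $Y_\tau$, the sampled degrees, and the list of pairs with $X_\sigma=X_\tau$. It may also be given $P$ and $\Sigma$. It is not told which rows of $P$ were sampled, and it has no other covariates. Define
\begin{align*}
R(\T,\rho)&=\inf_{\hat\mu}\ \sup_{\mathcal N_\rho}\ \E(\hat\mu-\mu)^2,\\
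R_\gls(\T,\rho)&=\sup_{\mathcal N_\rho}\ \var(\hat\mu_\gls),\\
V(\T,\rho)&=\min_{g^T\1=1}\ \max_{-\rho\le\lambda\le\rho}\ g^T\Sigma_\lambda g.
\end{align*}
We call the minimizer in the last line the \emph{minimax GLS weights}. They solve a convex program whose only inputs are $\T$ and $\rho$. By \eqref{eq:cov}, they give variance at most $\var_\pi(y)V(\T,\rho)$. Hence
\begin{equation}\label{eq:chain}
R(\T,\rho)\le R_\gls(\T,\rho)\le\tfrac14V(\T,\rho).
\end{equation}

\begin{remark}
The bound $\var_\pi(y)V(\T,\rho)$ holds for every real outcome, including one reweighted by known inverse sampling probabilities. In our lower bounds all degrees are equal, so $\mu$ is the population average.
\end{remark}

\section{The limit of GLS for RDS}

\subsection{Main result}

For $\sqrt a<\rho<1$, let $b=b(\rho)>a$ solve
\begin{equation}\label{eq:b}
\frac1\pi\int_0^{\pi/2}\log\max(a,b\cos\phi)\,d\phi=\log\rho.
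\end{equation}
The left side equals $\log\sqrt a$ at $b=a$, increases strictly from there, and is at least $\frac12\log(b/2)$. So $b(\rho)$ is well defined, continuous, strictly increasing and less than $2$.

At $b=1$, the left side has derivative $\arcsin(a)/(\pi a)$ in $a$ and vanishes at $a=1$. Thus $b(\rho)=1$ exactly when $\rho$ equals
\[
\rho_*=\exp\Big(-\frac1\pi\int_a^1\frac{\arcsin u}{u}\,du\Big).
\]
Because $\arcsin u\le\pi u/2$,
\[
\rho_*\ge e^{-r/2}>1-\frac r2=\frac{m+1}{2m}>\sqrt a.
\]
For $\rho_*\le\rho<1$, define
\begin{equation}\label{eq:alpha}
\alpha(\rho)=\frac2r\,\inf_{s>0}\Big\{s\log\frac1\rho-\frac1\pi\int_0^b\log\max(a,u)\,\arctan\frac{\sqrt{b^2-u^2}}{s}\,du\Big\}.
\end{equation}

\begin{theorem}[Main Result]\label{thm:main}
Let $\T_n$ be the referral tree with exponential delays, where $\E\xi=m>1$ and $\E\xi^2<\infty$.
\begin{enumerate}
\item[(i)] If $0\le\rho<\rho_*$, then $nV(\T_n,\rho)$ is bounded in probability, and $R(\T_n,\rho)\ge c/n$ for an absolute constant $c>0$. So all three risks have order $n^{-1}$.
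\item[(ii)] If $\rho_*\le\rho<1$, then each of the three risks equals $n^{-\alpha(\rho)+o(1)}$, where $o(1)$ tends to zero in probability. Moreover $\alpha(\rho_*)=1$, and $0<\alpha(\rho)<1$ for $\rho>\rho_*$.
\end{enumerate}
\end{theorem}

The threshold and the exponent depend on the law of $\xi$ only through $m$. As $m\to\infty$, we have $\rho_*\to1/\sqrt2$, and $\alpha(\rho)\to2\rho\sqrt{1-\rho^2}$ for $\rho>1/\sqrt2$ (Remark~\ref{rem:large}).

The proof is in Appendix~\ref{app}. The idea is as follows. If wave $h$ receives total weight $c_h$, then the seed influences the estimator through the polynomial $\sum_hc_h\lambda^h$, which must be small on all of $[-\rho,\rho]$. With random delays, waves well before the typical one hold a vanishing fraction of the sample. Below $\rho_*$, reweighting these waves makes the polynomial small at a negligible cost in variance. Every participant acts as a seed for a subtree, so this correction has to be repeated at all scales. Above $\rho_*$, even the correction for the original seed costs a power of $n$.

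\subsection{The networks that attain the bound}

For each fixed network, GLS still has variance $O(n^{-1})$ on $\T_n$ (Remark~\ref{rem:fixed}). The hard networks must therefore change with $n$. For GLS they need very few blocks. Put
\begin{equation}\label{eq:nodes}
t=\frac{\log n}{r}+\log\log n,\quad H=\lceil3t\rceil,\quad K=H+1,\quad
\lambda_i=\rho\sin^2\frac{i\pi}{2H}\quad(0\le i\le H).
\end{equation}
Take $2K$ nodes $(i,\epsilon)$ with $0\le i\le H$ and $\epsilon\in\{0,1\}$. Let $y(i,\epsilon)=\epsilon$, and let
\begin{equation}\label{eq:example}
P_{(i,\epsilon),(j,\epsilon')}=\lambda_i\,1\{i=j,\ \epsilon=\epsilon'\}+\frac{\rho-\lambda_i}{2}\,1\{i=j\}+\frac{1-\rho}{2K}.
\end{equation}
This describes $K$ towns with the same prevalence and different levels of homophily. Replacing all nodes by blocks of a common size only adds zero eigenvalues, so the population can be as large as desired.

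\begin{theorem}\label{thm:ex}
Let $\T_n$ be as in Theorem~\ref{thm:main} and let $\rho_*<\rho<1$. There is a constant $C$ for which the following bounds hold with probability tending to one.
\begin{enumerate}
\item[(i)] On the network \eqref{eq:example}, $\var(\hat\mu_\gls)\ge n^{-\alpha(\rho)}(\log n)^{-C}$.
\item[(ii)] On a second weighted network, with two binary outcomes that have the same covariance matrix, every estimator has mean squared error at least $n^{-\alpha(\rho)}(\log n)^{-C}$ for one of the two outcomes.
\end{enumerate}
Both networks have equal degrees and nontrivial eigenvalues in $[0,\rho]$. They depend on $n$, but not on the realized tree.
\end{theorem}

The second network is finite, but we give no bound on its size.

\section{Summary}

With exponential referral delays, reweighting moves the critical threshold from $(m+1)/(2m)$ to $\rho_*$, uniformly over networks. This requires a bound on the eigenvalues and no estimate of $\Sigma$. Beyond $\rho_*$, neither knowledge of $\Sigma$ nor a nonlinear estimator restores a uniform $n^{-1}$ rate. A further improvement must use more structure or more data, such as a bounded rank or observed block labels.

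Our results concern sampling with replacement from a stationary seed, with referral counts and delays that do not depend on who is sampled. At $\rho=\rho_*$ we obtain $n^{-1+o(1)}$ and do not decide whether $O(n^{-1})$ holds. Other delay distributions give other wave sizes, and we have not determined their thresholds.

\begin{thebibliography}{YHRR20}
\bibitem[AHR17]{AHR17} C.~An\'e, L.~S.~T. Ho and S.~Roch. Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree. \emph{J. Math. Biol.}, 74, 2017.
\bibitem[AN72]{AN72} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem[Ath69]{Ath69} K.~B. Athreya. Limit theorems for multitype continuous time Markov branching processes, I and II. \emph{Z. Wahrsch. Verw. Gebiete}, 12 and 13, 1969.
\bibitem[BE95]{BE95} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
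\bibitem[BRF13]{BRF13} Y.~Berchenko, J.~Rosenblatt and S.~D.~W. Frost. Modeling and analysing respondent driven sampling as a counting process. arXiv:1304.3505, 2013.
\bibitem[Cra16]{Cra16} F.~W. Crawford. The graphical structure of respondent-driven sampling. \emph{Sociological Methodology}, 46, 2016.
\bibitem[Gin26]{Gin26} M.~S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705, 2026.
\bibitem[GS09]{GS09} S.~Goel and M.~J. Salganik. Respondent-driven sampling as Markov chain Monte Carlo. \emph{Statistics in Medicine}, 28, 2009.
\bibitem[Hec97]{Hec97} D.~D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. \emph{Social Problems}, 44, 1997.
\bibitem[Jan04]{Jan04} S.~Janson. Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.}, 110, 2004.
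\bibitem[Roh19]{Roh19} K.~Rohe. A critical threshold for design effects in network sampling. \emph{Ann. Statist.}, 47, 2019.
\bibitem[RR18]{RR18} S.~Roch and K.~Rohe. Generalized least squares can overcome the critical threshold in respondent-driven sampling. \emph{Proc. Natl. Acad. Sci.}, 115, 2018. arXiv:1708.04999.
\bibitem[RTLL15]{RTLL15} L.~E.~C. Rocha, A.~E. Thorson, R.~Lambiotte and F.~Liljeros. Respondent-driven sampling bias induced by clustering and community structure in social networks. arXiv:1503.05826, 2015.
\bibitem[ST97]{ST97} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[YHRR20]{YHRR20} Y.~Yan, B.~Hanlon, S.~Roch and K.~Rohe. Asymptotic seed bias in respondent-driven sampling. \emph{Electron. J. Statist.}, 14, 2020.
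\bibitem[ZRR18]{ZRR18} Y.~Zhang, K.~Rohe and S.~Roch. Reducing seed bias in respondent-driven sampling by estimating block transition probabilities. arXiv:1812.01188, 2018.
\end{thebibliography}

\appendix
\section{Technical results}\label{app}

The device of cancelling eigenvalues with a polynomial along lines of descent comes from \cite{RR18}. For time series, the link between GLS and extremal polynomials is classical; see \cite{Gin26}. We also borrow contour integrals with Blaschke products from M\"untz approximation \cite{BE95}, the discretization of an equilibrium measure from weighted potential theory \cite{ST97}, and Le Cam's two-point method \cite{Tsy09}.

We write $A\lesssim A'$ if $A\le t^CA'$ for all large $t$, and $A\approx A'$ if this holds in both directions. Constants may depend on $\rho$, the law of $\xi$ and other fixed parameters. They never depend on $t$, on the indices $h$ and $q$, or on the weights or polynomial being considered.

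\subsection{The variance and the wave sizes}

For real weights $g$ on a finite rooted tree, let
\[
A_\sigma(\lambda)=\sum_{\tau}g_\tau\lambda^{d(\sigma,\tau)},
\]
where $\tau$ ranges over $\sigma$ and its descendants. Let $\sigma\wedge\tau$ denote the last common ancestor. For complex $|\lambda|\le1$, put
\begin{equation}\label{eq:form}
\cV_\lambda(g)=|A_0(\lambda)|^2+(1-|\lambda|^2)\sum_{\sigma\ne0}|A_\sigma(\lambda)|^2
=\sum_{\sigma,\tau}g_\sigma g_\tau\,\lambda^{d(\sigma\wedge\tau,\sigma)}\,\bar\lambda^{\,d(\sigma\wedge\tau,\tau)}.
\end{equation}
The second equality follows by expanding the squares and using $|\lambda|^{2k}+(1-|\lambda|^2)\sum_{j<k}|\lambda|^{2j}=1$, where $k$ is the wave of $\sigma\wedge\tau$. Thus $\cV_\lambda^{1/2}$ is a seminorm, and $\cV_\lambda(g)=g^T\Sigma_\lambda g$ for real $\lambda$.

The number $N(t)$ of outstanding coupons is a Markov branching process with growth rate $a(m-1)=r$. Since $\E\xi^2<\infty$, the limit of $e^{-rt}N(t)$ exists and is positive and finite almost surely on survival \cite[Chapter III]{AN72}. Also $N(t)=1+\sum_{\tau\in\T(t)}(\xi_\tau-1)$. By the law of large numbers,
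\begin{equation}\label{eq:growth}
e^{-rt}|\T(t)|\text{ has a positive finite limit, almost surely on survival.}
\end{equation}

Now consider the process started by a single coupon, whose holder is the root. For a horizon $t$, define the following sets of coupons, which we call \emph{lines}.
\begin{itemize}
\item $L_*$ contains the coupons outstanding at time $t$.
\item $L_0$ contains only the initial coupon.
\item For $h\ge1$, $L_h$ contains the coupons issued to those participants of wave $h$ who enter by time $t$.
\end{itemize}
Along any line of descent, redemptions form a Poisson process of rate $a$. So the expected number of coupons of $L_*$ held in wave $h$ is $m^h\pr(\poi(at)=h)=e^{rt}\varpi_h$, where $\varpi_h=e^{-t}t^h/h!$. In the same way,
\[
Z_*:=\E|L_*|=e^{rt},\qquad Z_h:=\E|L_h|=m^h\,\pr(\poi(at)\ge h).
\]
The number $Z_h$ is also the expected size of wave $h$ in $\T(t)$.

Define
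\[
f(x)=-\int_0^x\log\max(a,u)\,du=
\begin{cases}x\log m,&0\le x\le a,\\ x-x\log x-a,&x\ge a.\end{cases}
\]
This function is concave, has its unique maximum at $f(1)=r$, and has $f(3)<0$. The Chernoff bound and Stirling's formula give
\begin{equation}\label{eq:profile}
e^{rt}\varpi_h\le Z_h\le e^{tf(h/t)}\quad(h\ge0),\qquad Z_h\approx e^{tf(h/t)}\quad(h\le3t).
\end{equation}
(For the lower bound when $h\le at$, use the event $\poi(at)=\lceil at\rceil$.)

Every line consists of coupons issued by time $t$. Their number is dominated by a Markov branching process with $\xi+1$ offspring, whose second moment grows at most exponentially. Together with \eqref{eq:profile}, this gives, for large $t$,
\begin{equation}\label{eq:second}
\E|L_k|^2\le e^{2Ct}Z_k\qquad(k=*\text{ or }0\le k\le3t).
\end{equation}

\subsection{An equilibrium problem}

The density $\nu$ in the next lemma determines which waves are reweighted.

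\begin{lemma}\label{lem:pot}
Let $\sqrt a<\rho<1$. There is a continuous $\nu:[0,b]\to[0,1/4]$ such that the functions
\[
\Gamma(x)=\int_0^b\log\Big|\frac{x+u}{x-u}\Big|\,\nu(u)\,du,\qquad U(x)=x\log\frac1\rho+\Gamma(x)
\]
have the following properties.
\begin{enumerate}
\item[(a)] $U=f/2$ on $[0,b]$, and $U>f/2$ on $(b,\infty)$.
\item[(b)] For $x>b$, $U(x)$ is the expression in braces in \eqref{eq:alpha}, with $s=\sqrt{x^2-b^2}$.
\item[(c)] If $\rho>\rho_*$, then $U$ attains its minimum over $[b,\infty)$ at some $x_0>b$, and $\alpha(\rho)r/2=U(x_0)\in(0,r/2)$.
\end{enumerate}
Moreover, $\alpha$ is continuous on $[\rho_*,1)$ and $\alpha(\rho_*)=1$.
\end{lemma}

\begin{proof}
The function $k(\phi)=\frac12f'(b|\cos\phi|)$ is even, $\pi$-periodic and Lipschitz. So it has an absolutely convergent expansion $\sum_{j\ge0}k_j\cos2j\phi$. By \eqref{eq:b}, $k_0=\log(1/\rho)$.

Write $w\in\mathbb C\setminus[-b,b]$ as $w=\frac b2(\zeta+\zeta^{-1})$ with $|\zeta|<1$, and set $F(w)=\sum_{j\ge0}k_j\zeta^{2j}$. This function is bounded and analytic, equals $k_0$ at infinity, and extends continuously to each side of $[-b,b]$. For $0<\phi<\pi$, its boundary values at $b\cos\phi\pm i0$ are $k(\phi)\pm i\pi\nu(b\cos\phi)$, where we define
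\[
\nu(b\cos\phi)=-\frac1\pi\sum_{j\ge1}k_j\sin2j\phi.
\]
Since $\nu$ is odd on $[-b,b]$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
F(w)=\log\frac1\rho+\int_0^b\Big(\frac1{w+u}-\frac1{w-u}\Big)\nu(u)\,du.
\end{equation}

We first bound $\nu$. Parseval's identity and the expansion
\[
\log\Big|\frac{\sin(\phi+\psi)}{\sin(\phi-\psi)}\Big|=2\sum_{j\ge1}\frac{\sin2j\phi\,\sin2j\psi}{j}
\]
show that
\[
\nu(b\cos\phi)=\frac1{\pi^2}\int_0^{\pi/2}k'(\psi)\log\Big|\frac{\sin(\phi+\psi)}{\sin(\phi-\psi)}\Big|\,d\psi.
\]
For $\phi,\psi\in(0,\pi/2)$, the logarithm is nonnegative, and $0\le k'(\psi)\le\frac12\tan\psi$ almost everywhere. Substituting $v=\tan\psi$ and using $v/(1+v^2)\le1/v$, we get
\[
0\le\nu(b\cos\phi)\le\frac1{2\pi^2}\int_0^\infty\log\Big|\frac{\tan\phi+v}{\tan\phi-v}\Big|\frac{dv}{v}=\frac14.
\]

Extend $U$ to complex $w$ as $(\re w)\log(1/\rho)+\Gamma(w)$. It is continuous and vanishes on the imaginary axis. By \eqref{eq:cauchy}, its horizontal derivative off $[-b,b]$ is $\re F$. Integrating from $i\varepsilon$ to $x+i\varepsilon$ and letting $\varepsilon\downarrow0$ gives $U=f/2$ on $[0,b]$. For $x>b$, the Poisson formula in the variable $\zeta$ reads
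\begin{equation}\label{eq:poisson}
U'(x)=F(x)=\frac2\pi\int_0^{\pi/2}k(\phi)\,\frac{xs}{s^2+b^2\sin^2\phi}\,d\phi .
\end{equation}
This is an average of $k$. Hence $U'(x)\ge f'(b)/2>f'(x)/2$, which proves (a).

The two expressions in (b) both tend to $f(b)/2$ as $s\downarrow0$. By \eqref{eq:poisson} and \eqref{eq:b}, both have $s$-derivative
\[
\frac2\pi\int_0^{\pi/2}k(\phi)\,\frac{s^2}{s^2+b^2\sin^2\phi}\,d\phi.
\]
This proves (b).

If $\rho>\rho_*$, then $b>1$, and so $U'(b+)=k(0)=f'(b)/2<0$. Also $U(x)\ge x\log(1/\rho)$. The minimum is therefore attained at some $x_0>b$, and $0<U(x_0)<f(b)/2<r/2$. If $\rho=\rho_*$, then $b=1$ and $U'\ge f'(1)/2=0$ on $(1,\infty)$, so the infimum is $U(1)=r/2$. Finally, the expression in \eqref{eq:alpha} extends continuously in $(\rho,s)$ to $s=0$. It tends to infinity with $s$, locally uniformly in $\rho$. Hence $\alpha$ is continuous.
\end{proof}

\begin{remark}\label{rem:large}
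As $a\to0$, \eqref{eq:b} gives $b\to2\rho^2$. In the limit, \eqref{eq:poisson} becomes $U'(x)=-\frac12\log\frac{bx}{x+s}$, and hence $U(x)=xU'(x)+(x-s)/2$. For $\rho>1/\sqrt2$, the minimum is at $x=\rho/\sqrt{1-\rho^2}$ and equals $\rho\sqrt{1-\rho^2}$.
\end{remark}

\begin{lemma}\label{lem:disc}
Let $\sqrt a<\rho<1$. For large $t$ and either parity, there is a set $S\subset[3,bt]$ of integers of that parity such that
\[
B(w)=\prod_{h\in S}\frac{w-h}{w+h}
\]
satisfies
\begin{align}
\rho^q|B(q)|&\approx e^{-tU(q/t)}&&\text{for integers }q\ge0\text{ not in }S,\label{eq:Bq}\\
\rho^h|B'(h)|&\approx Z_h^{-1/2}&&\text{for }h\in S.\label{eq:Bh}
\end{align}
\end{lemma}

\begin{proof}
For each integer $1\le i\le t\int_0^b\nu$, let $u_i$ be the least solution of $t\int_0^{u_i}\nu=i$. Put into $S$ the integer of the required parity in $(tu_i-2,tu_i]$. Because $\nu\le1/4$, the numbers $0,tu_1,tu_2,\dots$ are at least $4$ apart. So the chosen integers are distinct and at least $3$. Their counting function differs from $t\int_0^{x/t}\nu$ by at most $1$ on $[0,bt]$.

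Fix an integer $q\ge0$. On $[0,bt]$, the function
\[
x\mapsto1\{|x-q|\ge1\}\log\Big|\frac{q+x}{q-x}\Big|
\]
lies between $0$ and $\log(1+4t)$ and has at most three monotone pieces. By integration by parts, its sum over $S$ differs from its integral against $\nu(x/t)\,dx$ by $O(\log t)$. Removing the indicator changes the integral by $O(\log t)$. Thus, uniformly in $q$,
\[
\sum_{h\in S\setminus\{q\}}\log\Big|\frac{q+h}{q-h}\Big|=t\,\Gamma(q/t)+O(\log t).
\]
This gives \eqref{eq:Bq}. For $q\in S$, the omitted factor of $B$ has derivative $1/(2q)$ at $q$. So \eqref{eq:Bh} follows from Lemma~\ref{lem:pot}(a) and \eqref{eq:profile}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex}}

\begin{lemma}\label{lem:ineq}
Let $\rho_*<\rho<1$. Every real polynomial $p(\lambda)=\sum_hc_h\lambda^h$ satisfies
\[
|p(1)|\lesssim e^{\alpha(\rho)rt/2}M(p),\qquad\text{where }\ M(p)=\max_{[0,\rho]}|p|+\sum_h|c_h|\,e^{-tf(h/t)/2}.
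\]
\end{lemma}

\begin{proof}
Take $S$ and $B$ from Lemma~\ref{lem:disc}. Put $q=\lfloor x_0t\rfloor$, which exceeds $bt$ for large $t$. Define
\[
\Psi_1(w)=\sum_h\frac{c_h\rho^h}{w-h},\qquad \Psi_2(w)=\sum_h\frac{c_h\rho^hB(h)}{w-h}.
\]
On the line $\re w=-1$ we have $\Psi_1(w)=-\int_0^1p(\rho x)x^{-w-1}dx$, so $|\Psi_1|\le M(p)$. On the same line,
\[
1\le|B(w)|\le\prod_{3\le h\le2t}\frac{h+1}{h-1}\lesssim1.
\]
By \eqref{eq:Bq}, the inequality $U\ge f/2$, and the vanishing of $B$ on $S$, we have $|\Psi_2(w)|\lesssim M(p)$ whenever $w$ is at distance at least $1/2$ from the nonnegative integers.

The function $B\Psi_1-\Psi_2$ is analytic on $\re w\ge-1$ and vanishes at infinity. By the maximum principle, its modulus is $\lesssim M(p)$ on this half-plane. Hence $|B\Psi_1|\lesssim M(p)$ on the boundary of the rectangle
\[
-1\le\re w\le q+\tfrac12,\qquad|\operatorname{Im}w|\le t^2.
\]

We next bound $|B|$ from below on this boundary. On the left side, $|B|\ge1$. On the horizontal sides, each of the $O(t)$ factors has modulus at least $1-O(t^{-2})$, so $|B|\ge1/2$. On the right side, $|B|\ge B(q)$, factor by factor. Since $B(q)\le1$, on the whole boundary
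\[
|\rho^{-w}/B(w)|\lesssim\rho^{-q}/B(q)\approx e^{tU(x_0)}.
\]
The residue theorem now gives
\[
\Big|\sum_{h\le q}c_h\Big|=\Big|\frac1{2\pi i}\oint\rho^{-w}\Psi_1(w)\,dw\Big|\lesssim e^{tU(x_0)}M(p).
\]
For $h>q$ we have $h/t>x_0>1$, and so $f(h/t)/2\le f(x_0)/2\le U(x_0)$. Therefore $\sum_{h>q}|c_h|\le e^{tU(x_0)}M(p)$. Lemma~\ref{lem:pot}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}(i)]
The matrix \eqref{eq:example} is symmetric, positive and stochastic. The function equal to $2\epsilon-1$ in town $i$ and zero elsewhere has eigenvalue $\lambda_i$. Mean-zero functions of the town have eigenvalue $\rho$. This accounts for all nontrivial eigenvalues, and \eqref{eq:cov} becomes
\begin{equation}\label{eq:hardcov}
\Sigma=\frac1{4K}\sum_{i=0}^{K-1}\Sigma_{\lambda_i}.
\end{equation}

Take $t$ and $H$ from \eqref{eq:nodes}. Each of the following events has probability tending to one.
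\begin{itemize}
\item $\T_n\subset\T(t)$, by \eqref{eq:growth}.
\item Wave $H$ of $\T(t)$ is empty, since $Z_H\le e^{tf(3)}\to0$.
\item Each wave $h<H$ of $\T(t)$ has at most $t^2e^{tf(h/t)}$ nodes, by Markov's inequality.
\end{itemize}
Conditioning on survival changes the exceptional probabilities by at most a constant factor. Assume that all three events hold.

Let $g$ be any weights on $\T_n$ that sum to one. Let $c_h$ be the total weight of wave $h$, and put $p(\lambda)=\sum_hc_h\lambda^h=A_0(\lambda)$. By \eqref{eq:form}, and because $\lambda_0=0$,
\[
4K\,g^T\Sigma g\ge\max\Big\{\sum_\tau g_\tau^2,\ \max_ip(\lambda_i)^2\Big\}.
\]
By Cauchy--Schwarz, $|c_h|e^{-tf(h/t)/2}\le t\,(\sum_\tau g_\tau^2)^{1/2}$.

The function $p(\rho\sin^2(\theta/2))$ is an even trigonometric polynomial of degree less than $H$. Its Fourier coefficients are recovered exactly by averaging over the $2H$ points $\theta=i\pi/H$. Hence $\max_{[0,\rho]}|p|\le2H\max_i|p(\lambda_i)|$. Altogether, $M(p)^2\lesssim g^T\Sigma g$. Since $p(1)=1$, Lemma~\ref{lem:ineq} gives
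\[
g^T\Sigma g\gtrsim e^{-\alpha(\rho)rt}\approx n^{-\alpha(\rho)}.\qedhere
\]
\end{proof}

Part (ii) follows from part (i) and the next proposition, applied with $v=n^{-\alpha(\rho)}(\log n)^{-C}$, after increasing $C$.

\begin{prop}\label{prop:all}
Fix $n$, numbers $\lambda_0,\dots,\lambda_{K-1}\in[0,\rho]$ with $\rho<1$, and $0<v\le1/4$. There is a network with equal degrees and nontrivial eigenvalues in $[0,\rho]$, together with two binary outcomes that have the same covariances, for which the following holds. Let $\T$ be any tree with $n$ nodes on which the matrix \eqref{eq:hardcov} has $(\1^T\Sigma^{-1}\1)^{-1}\ge v$. Then every estimator has mean squared error at least $cv$ for one of the two outcomes, where $c>0$ is absolute.
\end{prop}

\begin{proof}
Consider the chain on $\R^K$ that sends each $x_i$ to $\lambda_ix_i+(1-\lambda_i^2)^{1/2}\eta_i$, with independent standard normal $\eta_i$. It is reversible for the standard Gaussian measure and has a positive transition density. Products of Hermite polynomials form an eigenbasis, with eigenvalues $\prod_i\lambda_i^{j_i}$. So its spectrum on mean-zero functions lies in $[0,\rho]$.

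Run this chain on $\T$ from stationarity, and put $\ell(x)=K^{-1/2}\sum_ix_i$. The vector $(\ell(X_\tau))_\tau$ is centered Gaussian with covariance $4\Sigma$. Let $\Phi$ be the standard normal distribution function. Choose $\theta\in[\sqrt v/4,\sqrt v/2]$ such that $\Phi(\theta)$ is a dyadic rational, and set
\[
y_\pm(x)=1\{\ell(x)\pm\theta>0\}.
\]
The Kullback--Leibler divergence between the Gaussian laws with means $\pm\theta\1$ and covariance $4\Sigma$ is $\frac12\theta^2\,\1^T\Sigma^{-1}\1\le1/8$. By Pinsker's inequality, the laws of the two outcome vectors are within $1/4$ in total variation. The means $\Phi(\pm\theta)$ differ by some $\Delta\ge c'\sqrt v$, with $c'>0$ absolute.

It remains to make the state space finite. Rotate $\R^K$ so that $\ell$ is the first coordinate, and then apply $\Phi$ to each coordinate. The stationary law becomes uniform on $[0,1]^K$. Take as nodes the dyadic cubes of side $2^{-j}$. Take as the weight between two cubes the stationary probability of a step from one to the other.

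All weights are positive and all degrees are equal. The transition matrix is the compression of the Gaussian transition operator to functions that are constant on cubes. So its nontrivial eigenvalues lie in $[0,\rho]$. For large $j$, both $y_+$ and $y_-$ are constant on the interior of each cube, so they define outcomes with means $\Phi(\pm\theta)$. The map $x\mapsto-x$ induces an automorphism of the network that takes $y_+$ to $1-y_-$. Hence the two outcomes have the same covariances.

Run the walk on this network, and place an independent uniform point in each sampled cube. These points form a tree-indexed chain whose transition density is the original one averaged over pairs of cubes. By martingale convergence, the averaged density converges in $L^1$ as $j\to\infty$. Replacing one edge at a time shows that the two joint densities on $\T$ differ in $L^1$ by at most $n-1$ times this error.

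The $n$ Gaussian points are almost surely distinct, so the probability of sampling a cube twice also tends to zero. There are finitely many trees with $n$ nodes. We can therefore fix $j$ so that, on every tree in the statement, the laws of the entire data under $y_+$ and $y_-$ are within $1/2$ in total variation.

For any value of $\hat\mu$, the two squared errors add up to at least $\Delta^2/2$. Integrating against the smaller of the two probability mass functions shows that one of the two risks is at least $\Delta^2/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The remaining work is the upper bound. Until the last step, assume that one of the following holds:
\[
\text{(I)}\quad\sqrt a<\rho<\rho_*,\ \ \kappa=r/2;\qquad\quad
\text{(II)}\quad\rho_*\le\rho<1,\ \ 0<\kappa<\alpha(\rho)r/2.
\]
In both cases $0<2\kappa\le r$. A \emph{filter} of horizon $t$ is a function
\[
Q(\lambda)=c_*e^{(\lambda-1)t}+\sum_{0\le h\le3t}c_h\lambda^h
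\]
with real coefficients. It prescribes an expected total weight $c_k$ for the line $L_k$. Its \emph{cost} is
\[
D(Q)=\sum_k|c_k|\,Z_k^{-1/2},
\]
where the sum includes $k=*$. Since every $Z_k\le e^{rt}$,
\begin{equation}\label{eq:crude}
|Q(\lambda)|\le e^{rt/2}D(Q)\qquad(|\lambda|\le1).
\end{equation}

\begin{lemma}\label{lem:filter}
Under (I) or (II), there are $\delta>0$ and a complex neighborhood $\Omega$ of $[-\rho,\rho]$, with closure in the open unit disk, such that for all large $t$ some filter $Q_t$ of horizon $t$ satisfies
\[
Q_t(1)=1,\qquad D(Q_t)\le(1+e^{-\delta t})e^{-\kappa t},\qquad \sup_\Omega|Q_t|\le e^{-(\kappa+\delta)t}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the last bound on $[-\rho,\rho]$. Indeed, let $\omega(\lambda)$ be the harmonic measure of this segment in the slit unit disk. By \eqref{eq:crude} and the maximum principle,
\[
\log|Q_t|\le-\omega(\kappa+\delta)t+(1-\omega)t
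\]
for large $t$. Since $\omega\to1$ at the segment, the bound extends to a fixed neighborhood with $\delta/2$ in place of $\delta$.

\medskip\noindent\emph{Case (I).}
Here $b<1$. Fix $\eta>0$ with $b<1-\eta$. By Lemma~\ref{lem:pot}(a), there is $\delta_1\in(0,1/2)$ such that $U\ge f/2+\delta_1$ on $[1-\eta,1+\eta]$, while $f/2\le r/2-\delta_1$ outside this interval. We approximate $e^{(\lambda-1)t}=\sum_q\varpi_q\lambda^q$ term by term, using polynomials $M_q$ of small cost.

If $|q/t-1|>\eta$ and $q\le3t$, take $M_q(\lambda)=\lambda^q$. By \eqref{eq:profile},
\[
\varpi_qD(M_q)\lesssim e^{t(f(q/t)/2-r)}\le e^{-(r/2+\delta_1)t}.
\]

If $|q/t-1|\le\eta$, take $S$ and $B$ from Lemma~\ref{lem:disc} with the parity of $q$. Note that $q\notin S$. Consider
\[
E_q(\lambda)=\frac{(\lambda/\rho)^q}{B(q)(q+1)}+\sum_{h\in S}\frac{(\lambda/\rho)^h}{B'(h)(h-q)(h+1)}.
\]
For $0<\lambda\le\rho$, this is the sum of the residues of
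\[
\frac{(\lambda/\rho)^w}{B(w)(w-q)(w+1)}
\]
in the right half-plane, where this function is $O(|w|^{-2})$ at infinity. On the imaginary axis $|B|=1$, so the function has modulus at most $1/(1+|w|^2)$ there. Hence $|E_q(\lambda)|\le1/2$. By parity and continuity, the same bound holds on $[-\rho,\rho]$.

Put $M_q(\lambda)=\lambda^q-\rho^qB(q)(q+1)E_q(\lambda)$. This polynomial has its exponents in $S$. By \eqref{eq:Bq} and \eqref{eq:Bh}, both $D(M_q)$ and $\max_{[-\rho,\rho]}|\lambda^q-M_q|$ are $\lesssim e^{-tU(q/t)}$. Moreover,
\[
\varpi_qe^{-tU(q/t)}\le e^{t(f(q/t)/2-r-\delta_1)}\le e^{-(r/2+\delta_1)t}.
\]

Let $W=\sum_{q\le3t}\varpi_qM_q$. The Chernoff bound gives $\sum_{q>3t}\varpi_q\le e^{-t}$. Therefore
\[
D(W)+\max_{[-\rho,\rho]}\big|e^{(\lambda-1)t}-W(\lambda)\big|\lesssim e^{-(r/2+\delta_1)t}.
\]
By \eqref{eq:crude}, $|W(1)|\lesssim e^{-\delta_1t}$. So the filter
\[
Q_t(\lambda)=\frac{e^{(\lambda-1)t}-W(\lambda)}{1-W(1)}
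\]
has the required properties on $[-\rho,\rho]$, for any $0<\delta<\delta_1$.

\medskip\noindent\emph{Case (II).}
By continuity of $\alpha$, choose $\rho'\in(\rho,1)$ with $\alpha(\rho')r/2>\kappa$. In this case $b$, $\Gamma$, $U$, $x_0$, $S$ and $B$ all refer to $\rho'$, and $S$ consists of even integers. Put $v_0=\log(1/\rho')$. Then $\Gamma'(x_0)=-v_0$ and $U(x_0)>\kappa$. Define
\[
E(v)=\sum_{h\in S}\frac{e^{hv}}{B'(h)(h+1)^2}.
\]
This is the sum of the residues of $e^{wv}/(B(w)(w+1)^2)$ in the right half-plane. As in Case (I), $|E(v)|\le1/2$ for $v\le0$.

We claim that $E$ is large somewhere near $v_0$. The product
\[
\frac1{B(w)(w+1)^2}=\frac1{(w+1)^2}\prod_{h\in S}\Big(1+\frac{2h}{w-h}\Big)
\]
is, for $\re w>bt$, the Laplace transform of a continuous function $\tilde E\ge0$ on $[0,\infty)$. This is because the first factor is the transform of $ve^{-v}$, and each other factor is the transform of a positive measure. Moving the inversion contour to the imaginary axis shows that $|\tilde E-E|\le1/2$ on $[0,\infty)$. By \eqref{eq:Bq}, for each fixed $x>b$,
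\[
I(x):=\int_0^\infty\tilde E(v)e^{-\lfloor xt\rfloor v}\,dv\approx e^{t\Gamma(x)}.
\]

Fix a small $\varepsilon>0$, and let $0<\eta<x_0-b$. The parts of $I(x_0)$ coming from $v>v_0+\varepsilon$ and from $v<v_0-\varepsilon$ are, respectively,
\[
\lesssim e^{-\eta t(v_0+\varepsilon)}I(x_0-\eta)\qquad\text{and}\qquad\lesssim e^{\eta t(v_0-\varepsilon)}I(x_0+\eta).
\]
We have $\Gamma(x_0\mp\eta)=\Gamma(x_0)\pm\eta v_0+O(\eta^2)$. So for small fixed $\eta$, both parts are exponentially smaller than $I(x_0)$. Hence some $v_t\in[v_0-\varepsilon,v_0+\varepsilon]$ satisfies
\[
\tilde E(v_t)\gtrsim e^{t\Gamma(x_0)+tx_0(v_0-\varepsilon)}=e^{t(U(x_0)-\varepsilon x_0)}.
\]
For small $\varepsilon$ the right side grows exponentially, so the same bound holds for $E(v_t)$.

Now take
\[
Q_t(\lambda)=\frac1{E(v_t)}\sum_{h\in S}\frac{e^{hv_t}\lambda^h}{B'(h)(h+1)^2}=\frac{E(v_t+\log|\lambda|)}{E(v_t)},
\]
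where the second expression is valid for real $\lambda\ne0$. Then $Q_t(1)=1$. If $\varepsilon\le\log(\rho'/\rho)$, then $v_t+\log\rho\le0$, so $|Q_t|\le1/E(v_t)$ on $[-\rho,\rho]$. By \eqref{eq:Bh} and $h\le2t$, we have $D(Q_t)\lesssim e^{2\varepsilon t}/E(v_t)$. It remains to choose $\varepsilon$ so small that $U(x_0)-\varepsilon(x_0+2)>\kappa$.
\end{proof}

A filter controls only the mean of the root term $A_0$ in \eqref{eq:form}. To control every term, we compose filters with increasing horizons.

\begin{prop}\label{prop:upper}
Under (I) or (II), $e^{2\kappa t}V(\T(t),\rho)$ is bounded in probability as $t\to\infty$, given survival.
\end{prop}

\begin{proof}
A \emph{rule} $g$ of horizon $t$ is a function of the recruitment process started by one coupon. It assigns real weights to the holder and to the participants who enter by time $t$. Averaging over this process, without conditioning on survival, define
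\[
\|g\|_\lambda=(\E\,\cV_\lambda(g))^{1/2},\qquad p_g(\lambda)=\E A_0(\lambda).
\]

For a line $L$, let $g^L$ be obtained by applying $g$ to the process started by each coupon of $L$ and adding the results. The clock of a coupon starts at the horizon of the line for $L_*$, and at the time of issue for $L_h$. Thus the horizons of $g$ and $L$ add. Given the history that determines $L$, the processes started by its coupons are independent copies of the one-coupon process. For $L_*$ this uses the lack of memory of the delays.

Expand $\cV_\lambda(g^L)$ by the last expression in \eqref{eq:form}. Pairs of nodes from the same copy contribute the value of $\cV_\lambda$ for that copy. For two different copies, every pair of nodes has the same last common ancestor as the two holders. Their contribution is therefore $A_0(\lambda)$ for one copy, times $\overline{A_0(\lambda)}$ for the other, times a factor of modulus at most one that is determined by the history. Hence
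\begin{equation}\label{eq:line}
\E\big[\cV_\lambda(g^L)\,\big|\,\text{history}\big]\le|L|\,\|g\|_\lambda^2+|L|^2\,|p_g(\lambda)|^2.
\end{equation}
Also, for lines of horizon $t$,
\[
p_{g^{L_h}}(\lambda)=Z_h\lambda^hp_g(\lambda),\qquad p_{g^{L_*}}(\lambda)=Z_*e^{(\lambda-1)t}p_g(\lambda).
\]

Fix an integer $j_0$ so large that, for all $j>j_0$, Lemma~\ref{lem:filter} and \eqref{eq:second} apply at horizon $j$ and $D(Q_j)\le1$. Let $g_{j_0}$ put weight one on the holder and no weight elsewhere. For $j>j_0$, use the lines of horizon $j$ and the coefficients $c_k$ of $Q_j$ to define
\[
g_j=\sum_k\frac{c_k}{Z_k}\,g_{j-1}^{L_k}.
\]
This rule has horizon $t_j=\sum_{j_0<i\le j}i$, and $p_j:=p_{g_j}=\prod_{j_0<i\le j}Q_i$. In particular,
\[
p_j(1)=1,\qquad \sup_\Omega|p_j|\le e^{-(\kappa+\delta)t_j}.
\]

The triangle inequality, \eqref{eq:line} and \eqref{eq:second} give
\begin{equation}\label{eq:rec}
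\|g_j\|_\lambda\le D(Q_j)\big(\|g_{j-1}\|_\lambda+e^{Cj}|p_{j-1}(\lambda)|\big).
\end{equation}
For $\lambda\in\Omega$, this implies
\[
e^{\kappa t_j}\|g_j\|_\lambda\le(1+e^{-\delta j})\big(e^{\kappa t_{j-1}}\|g_{j-1}\|_\lambda+e^{Cj-\delta t_{j-1}}\big).
\]
The product of the factors $1+e^{-\delta j}$ converges. The terms $e^{Cj-\delta t_{j-1}}$ are summable, because $t_j$ grows quadratically. Using \eqref{eq:rec} also at $\lambda=1$, we conclude that
\begin{equation}\label{eq:norms}
\sup_{\lambda\in\Omega}\|g_j\|_\lambda\le C'e^{-\kappa t_j},\qquad \|g_j\|_1\le1+je^{Cj}.
\end{equation}

Given a large $t$, let $J$ be the largest index with $t_J\le t-t^{3/4}$, and put $t'=t-t_J$. Then $J=O(\sqrt t)$ and $t'\sim t^{3/4}$. Let $L$ be the set of coupons outstanding at time $t'$ in the actual recruitment. Fix $\varepsilon>0$, and condition on a history up to time $t'$ with $|L|\ge\varepsilon e^{rt'}$. The weights $g=|L|^{-1}g_J^L$ are supported on $\T(t)$.

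The sum $g^T\1$ has conditional mean one. Its conditional variance is at most
\[
\|g_J\|_1^2/|L|\le\varepsilon^{-1}e^{O(\sqrt t)-rt'},
\]
which tends to zero. The argument for \eqref{eq:line} applies to this $L$ as well. With \eqref{eq:norms}, it bounds the conditional mean of $\cV_\lambda(g)$, for $\lambda\in\Omega$, by
\[
C'^2\varepsilon^{-1}e^{-rt'-2\kappa t_J}+e^{-2(\kappa+\delta)t_J}\le C_\varepsilon e^{-2\kappa t}.
\]
Here we used $2\kappa\le r$ and $t'=o(t)$.

The function $\sum_\sigma|A_\sigma(\lambda)|^2$ is subharmonic, and it lies between $\cV_\lambda(g)$ and $\cV_\lambda(g)/(1-|\lambda|^2)$. By the mean value inequality,
\[
\max_{-\rho\le\lambda\le\rho}\cV_\lambda(g)\le C_\Omega\int_\Omega\cV_\lambda(g)\,d\mathrm{Area}(\lambda).
\]
So this maximum also has conditional mean $O(e^{-2\kappa t})$. Divide $g$ by $g^T\1$ and apply Markov's inequality. This bounds $e^{2\kappa t}V(\T(t),\rho)$ in probability on the event $|L|\ge\varepsilon e^{rt'}$. Given survival, $e^{-rt'}N(t')$ has a positive limit. The probability that this event fails can therefore be made arbitrarily small by the choice of $\varepsilon$.
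\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging a tree cannot increase $V$, since new nodes can be given weight zero. By \eqref{eq:growth}, for a large constant $A$ we have $\T(r^{-1}\log n-A)\subset\T_n$ with limiting probability as close to one as desired. So Proposition~\ref{prop:upper} shows that $n^{2\kappa/r}V(\T_n,\rho)$ is bounded in probability.

Case (I), together with the monotonicity of $V$ in $\rho$, gives the upper bound in (i). The lower bound in (i) is Proposition~\ref{prop:all} with $K=1$, $\lambda_0=0$ and $v=1/(4n)$. That bound holds for every $\rho$.

Case (II), with $\kappa$ arbitrarily close to $\alpha(\rho)r/2$, gives the upper bound in (ii). The lower bound is Theorem~\ref{thm:ex}(ii) when $\rho>\rho_*$, and is $c/n$ when $\rho=\rho_*$. Inequality \eqref{eq:chain} transfers these bounds to all three risks, and Lemma~\ref{lem:pot} gives the stated properties of $\alpha$.
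\end{proof}

\begin{remark}\label{rem:fixed}
For a fixed network, the argument of \cite{RR18} carries over to $\T_n$ as follows. Choose a polynomial $\sum_hc_h\lambda^h$ that equals one at $1$ and vanishes at every nontrivial eigenvalue. With $e$ the rule that puts weight one on the holder, and with lines of horizon $1$, let $g=\sum_h(c_h/Z_h)\,e^{L_h}$. Then $p_g$ is this polynomial. Average $g$ over the set $L$ of coupons outstanding at time $t-1$. The total weight tends to one in probability. At each nontrivial eigenvalue the second term of \eqref{eq:line} vanishes, so the conditional mean of $\cV_\lambda$ is $O(1/|L|)$. By \eqref{eq:cov} and \eqref{eq:growth}, $n\var(\hat\mu_\gls)$ is bounded in probability.
\end{remark}

\end{document}
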